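# The Price of Low Alignment in SGD: An Exact Step Size Trade-off Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

On ill-conditioned losses, the gradient along stochastic gradient descent (SGD) aligns with the dominant subspace of the Hessian, although progress is made in the bulk. Deng et al. (2026) found a critical step size below which one step reduces this "suspicious" alignment. We ask what it costs to keep the alignment low for a whole run, and answer in their quadratic model. SGD that always takes the critical step converges at rate $1/t$, converges at rate $t^{-1/2}$, or stalls, according to the alignment it holds. We then find the exact asymptotic loss of the best schedule whose alignment never exceeds a given cap. The cap is free exactly when it reaches an explicit threshold, which is close to 1 whenever the stationary alignment is. For low caps, the critical step size alone is asymptotically optimal. When the bulk spectrum extends to zero, the cap changes the convergence exponent. The main tool is a dual certificate whose positivity follows from comparing the zeros of two rational functions.

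## 1 Introduction

The Hessian of a neural network loss often splits into a dominant block $\mathcal D$ of large eigenvalues and a bulk $\mathcal B$ of small ones (Sagun et al., 2017). With $\mathbf P^{\mathcal D}$ the projector onto the dominant eigenspace, the *alignment* of an iterate is

$$\theta_t:=\frac{\|\mathbf P^{\mathcal D}\nabla L(\mathbf x_t)\|^2}{\|\nabla L(\mathbf x_t)\|^2}.$$

SGD typically drives $\theta_t$ close to 1 (Gur-Ari et al., 2018), yet it is the bulk part of the update that reduces the loss (Song et al., 2024). Deng et al. (2026) studied this on noisy quadratics and identified a critical step size $\eta_t^*$ that separates falling from rising alignment.

High alignment can therefore be avoided by taking small enough steps. Deng et al. close by arguing informally that doing so conflicts with fast progress. Their theorems concern a single step or a constant step size, and do not measure this conflict. We consider two questions.

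> **Problem 1.** *What happens if SGD takes the critical step size at every iteration?*
>
> **Problem 2.** *What is the smallest loss reachable in $T$ steps if the alignment may never exceed $\theta$?*

The answers involve two explicit levels $\theta_{\rm free}<\theta_{\rm stall}$. The larger is the stationary alignment of SGD as its constant step size tends to zero.

> **Answer to Problem 1: Three regimes.** The loss is of order $1/t$ if the alignment being held is below $\theta_{\rm stall}$, and of order $t^{-1/2}$ if it equals $\theta_{\rm stall}$. Above $\theta_{\rm stall}$ the loss stays bounded away from zero (Theorem 2).

> **Answer to Problem 2: An exact trade-off.** The smallest loss is $(C(\theta)+o(1))/T$ for an explicit function $C$ (Theorem 3, Corollary 4).
>
> - The cap costs nothing if and only if $\theta\ge\theta_{\rm free}$. Moreover, $1-\theta_{\rm free}<2(1-\theta_{\rm stall})$.
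> - Below $\theta_{\rm free}$, it is optimal to take critical steps and finish with an explicit cooldown.
> - For $\theta\le\theta_{\rm stall}/2$, no cooldown is needed, and $C(\theta)$ is of order $1/\theta$.

Suspicious alignment is thus necessary for optimal convergence. If the bulk extends to zero with source exponent $\nu$, a cap below $\theta_{\rm stall}$ forces the rate $T^{-\nu/(\nu+2)}$, while a cap above it permits $T^{-\nu/(\nu+1)}$ (Theorem 5). Section 6 treats step sizes that react to the random iterates.

## 2 Related Work

**Gradient Alignment Theory.** The model and the formula for $\eta_t^*$ are due to Deng et al. (2026). Wen et al. (2024) and Lu et al. (2026) give conditions under which gradient methods track a river in a valley, and find their speed along it. Wu et al. (2018) showed, with exact recursions and experiments, that greedy step sizes suppress noise in sharp directions at the expense of progress in flat ones. Collins-Woodfin et al. (2024) proved that an idealized line search can be very slow. These works concern particular rules. Our lower bounds cover every bulk-stable schedule that respects the cap.

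**Optimal Step Size Schedules.** Pan et al. (2021) designed spectrum-dependent schedules for quadratics. Bordelon and Mori (2026) and Li et al. (2026) derived optimal continuous-time schedules for power-law spectra. Wang and Mahoney (2026, Lemma E.6) treat a general noise kernel $K$. The profile $\eta\propto K^{-1/2}$, the value $(\int\sqrt K)^2$ and the associated Cauchy–Schwarz argument belong to this literature, so we do not regard the uncapped case of Theorem 3 as new. The constraint in those papers is an upper bound on the step size, which is handled by clipping. An alignment cap constrains the state, and depends on all earlier steps through a kernel that changes sign.

**Tools.** The limiting variances under steps proportional to $1/t$ are classical (Fabian, 1968). Holding an output fixed and studying the remaining motion is the zero-dynamics method (Isidori, 1995). Pairing poles with zeros is a known way to show that a rational function is the transform of a positive measure (see Ball, 1994). Our contribution to that step is proving that the required pairing exists.

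## 3 Preliminary

### 3.1 Common Notation

Products and functions of vectors are taken coordinatewise. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants, and $f\sim g$ if $f/g\to1$. Implicit constants may depend on the problem and the cap, but not on time or the schedule.

### 3.2 Setup and Assumptions

**Quadratic Loss and SGD.** Let $L(\mathbf x)=\frac12\mathbf x^\top\mathbf A\mathbf x$, where $\mathbf A$ has eigenvalues

$$\lambda_1\ge\dots\ge\lambda_k>\lambda_{k+1}\ge\dots\ge\lambda_d>0.$$

Put $\mathcal D=\{1,\dots,k\}$ and $\mathcal B=\{k+1,\dots,d\}$. From a fixed $\mathbf x_0$, SGD iterates $\mathbf x_{t+1}=\mathbf x_t-\eta_t(\mathbf A\mathbf x_t+\boldsymbol\xi_t)$. The noises are independent and centered, with covariance $\boldsymbol\Sigma$. In an eigenbasis of $\mathbf A$, let $c_{i,t}$ be the coordinates of $\mathbf x_t$ and $\kappa_i^2$ the diagonal entries of $\boldsymbol\Sigma$. For $\mathcal S\in\{\mathcal D,\mathcal B\}$, set

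$$a_i=\lambda_i^2\kappa_i^2,\qquad e_{\mathcal S}=\sum_{i\in\mathcal S}a_i,\qquad n_{\mathcal S}=\sum_{i\in\mathcal S}\lambda_i\kappa_i^2.$$

**Assumption 1.** The gap satisfies $m:=\lambda_k/\lambda_{k+1}\ge2$, and $\kappa_i\ne0$, $c_{i,0}\ne0$ for all $i$.

This assumption is in force throughout.

**Second Moments.** For a deterministic schedule, the energies $w_{i,t}=\lambda_i^2\,\mathbb E c_{i,t}^2$ satisfy

$$w_{t+1}=(1-\eta_t\lambda)^2w_t+\eta_t^2a.\tag{1}$$

Define

$$s_t=\sum_iw_{i,t},\qquad \bar\theta_t=\frac1{s_t}\sum_{i\in\mathcal D}w_{i,t},\qquad L_t=\mathbb EL(\mathbf x_t)=\sum_i\frac{w_{i,t}}{2\lambda_i}.$$

As in Deng et al., $\bar\theta_t$ is the high-dimensional limit of $\theta_t$. Section 6 returns to $\theta_t$ itself.

**The Cap.** For a level $\theta\in(0,1)$, put

$$r=\frac{\theta}{1-\theta},\qquad [v]=\sum_{i\in\mathcal D}v_i-r\sum_{i\in\mathcal B}v_i.$$

Then $\bar\theta_t\le\theta$ is equivalent to $[w_t]\le0$. A schedule of length $T$ is *$\theta$-admissible* if $0\le\eta_t\le1/\lambda_{k+1}$ for all $t<T$ and $\bar\theta_t\le\theta$ for all $t\le T$. This allows nonmonotone schedules and every step up to $2/\lambda_1$, as well as longer steps that do not overshoot in the bulk. Let

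$$V_T(\theta)=\min\{L_T:\text{the schedule is }\theta\text{-admissible}\},$$

where $\theta=1$ means that there is no cap.

## 4 SGD at the Critical Step Size

Evaluated at the second moments, the critical step size of Deng et al. is

$$\eta_t^*=\frac{2[\lambda w_t]}{[\lambda^2w_t]+[a]},\tag{2}$$

with the bracket taken at level $\bar\theta_t$. The *critical schedule* uses (2) at every step. To describe it, define

$$G(\gamma)=\frac{\sum_{i\in\mathcal D}a_i/(2\lambda_i-\gamma)}{\sum_{i}a_i/(2\lambda_i-\gamma)},\qquad 0\le\gamma<2\lambda_d.\tag{3}$$

The sum over $\mathcal B$ has a larger logarithmic derivative than the sum over $\mathcal D$, and it diverges at $2\lambda_d$. Hence $G$ decreases strictly to 0. Set

$$\theta_{\rm stall}=G(0)=\frac{n_{\mathcal D}}{n_{\mathcal D}+n_{\mathcal B}},\qquad\theta_{\rm free}=G(\lambda_d).$$

For $\theta\le\theta_{\rm stall}$, let $\gamma=\gamma(\theta)$ solve $G(\gamma)=\theta$.

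Between $\gamma=0$ and $\gamma=\lambda_d$, the dominant sum increases and the bulk sum at most doubles. Therefore $\theta_{\rm free}>\theta_{\rm stall}/2$ and $1-\theta_{\rm free}<2(1-\theta_{\rm stall})$.

**Theorem 2 (*Three Regimes*).** Let $\theta=\bar\theta_0$, and suppose $r<e_{\mathcal D}/e_{\mathcal B}$. The critical schedule is well defined and $\theta$-admissible, with $\bar\theta_t=\theta$ for all $t$.

(a) If $\theta<\theta_{\rm stall}$, then $\eta_t\sim1/(\gamma t)$ and

$$tL_t\to C_{\rm crit}(\theta):=\frac1{2\gamma}\sum_i\frac{\lambda_i\kappa_i^2}{2\lambda_i-\gamma}.$$

(b) If $\theta=\theta_{\rm stall}$, then $\sqrt t\,\eta_t$ and $\sqrt t\,L_t$ have finite positive limits.

(c) If $\theta>\theta_{\rm stall}$, then $L_t\asymp1$.

Appendix A.2 contains the proof.

**Interpretation.** All three regimes occur, because $e_{\mathcal D}/e_{\mathcal B}\ge m\,n_{\mathcal D}/n_{\mathcal B}$. In the first, holding the alignment fixed produces a Robbins–Monro schedule automatically. Its constant $1/\gamma$ always exceeds the classical threshold $1/(2\lambda_d)$ for the rate $1/t$.

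## 5 The Price of an Alignment Cap

We measure time by the sum of the step sizes. For small steps, the effect on the final loss of noise injected a time $u$ before the end is given by

$$K(u)=\frac12\sum_i\lambda_i\kappa_i^2e^{-2\lambda_iu}.\tag{4}$$

For $\theta<\theta_{\rm free}$, define

$$I(u)=\gamma\int_0^\infty K(u+v)e^{\gamma v}\,dv,\qquad u_*=\min\{u\ge0:I(u)\ge K(u)\},$$

$$K_\theta(u)=\begin{cases}K(u),&u<u_*,\\ I(u_*)\,e^{-2\gamma(u-u_*)},&u\ge u_*.\end{cases}\tag{5}$$

For $\theta\ge\theta_{\rm free}$, put $K_\theta=K$.

**Theorem 3 (*Exact Trade-off*).** For every $\theta\in(\bar\theta_0,1]$,

$$\lim_{T\to\infty}T\,V_T(\theta)=C(\theta):=\Big(\int_0^\infty\sqrt{K_\theta(u)}\,du\Big)^2.$$

The function $C$ is continuous, and $C(\theta)>C(1)$ if and only if $\theta<\theta_{\rm free}$.

Appendices A.3 and A.4 contain the proof.

**Interpretation.** For $\theta<\theta_{\rm free}$, the schedules that approach this limit move just below the cap and then take critical steps. During the final time $u_*$, they cool down with steps proportional to $K(u)^{-1/2}$. The theorem also shows that any family of schedules attaining the uncapped optimum must reach alignment $\theta_{\rm free}-o(1)$.

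**Corollary 4 (*Optimality of the Critical Step Size*).** If $\theta\le\theta_{\rm stall}/2$, then $u_*=0$, $C(\theta)=C_{\rm crit}(\theta)$, and

$$\frac{n_{\mathcal D}}{16\,\lambda_d^2\,\theta}\le C(\theta)\le\frac{n_{\mathcal D}}{\lambda_d^2\,\theta}.$$

**Remark.** Formula (2) looks one step ahead, ignores the horizon, and was derived without reference to the loss. For low caps it is nevertheless asymptotically as good as any admissible schedule planned for a known $T$.

We next let the bulk extend to zero. The recursion (1), the value $V_T$ and the level $\theta_{\rm stall}$ keep their definitions.

**Theorem 5 (*Change of Exponent*).** Let $d=\infty$ and $\lambda_i\downarrow0$. Suppose that $\sum_i\kappa_i^2<\infty$, that $\sup_i\kappa_i^2/c_{i,0}^2<\infty$, and that for some $\nu>0$,

$$\sum_{i:\lambda_i\le z}\lambda_ic_{i,0}^2\asymp z^\nu\qquad(0<z\le\lambda_1).$$

(a) If $\bar\theta_0\le\theta<\theta_{\rm stall}$, then $V_T(\theta)\asymp T^{-\nu/(\nu+2)}$. The critical schedule attains this order.

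(b) If $\theta>\max(\bar\theta_0,\theta_{\rm stall})$, there is $\bar\eta>0$ such that every nonincreasing schedule with steps in $[0,\bar\eta]$ is $\theta$-admissible. In particular, $V_T(\theta)=O(T^{-\nu/(\nu+1)})$.

Appendix A.5 contains the proof.

**Remark.** The hypotheses include the power-law bulk $\lambda_i\asymp\kappa_i^2\asymp i^{-q}$, $\lambda_ic_{i,0}^2\asymp i^{-1-\nu q}$, for $q>1$ and $\nu\le2-1/q$. After scaling by a constant, the optimal schedules of Li et al. (2026) are covered by (b).

**Summary.** For a strongly convex loss, a cap below $\theta_{\rm free}$ worsens the constant in the rate $1/T$. For a bulk extending to zero, a cap below $\theta_{\rm stall}$ worsens the exponent.

## 6 State-Dependent Step Sizes

Here $d$ is finite and the noise is Gaussian. The cap is imposed on the random alignment $\theta_t$, and the step size may react to the iterates.

To obtain a high-dimensional model, repeat each eigendirection $N$ times. The Hessian is $\mathbf A\otimes\mathrm{Id}_N$, the noise covariance is $\boldsymbol\Sigma\otimes\mathrm{Id}_N/N$, and the initial point is $\mathbf x_0\otimes\mathbf 1_N/\sqrt N$.

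**Proposition 6 (*Feedback Does Not Help in High Dimension*).** Fix $\theta\in(\bar\theta_0,1)$, $\varepsilon>0$ and a sufficiently large $T$. Allow $\eta_t\in[0,1/\lambda_{k+1}]$ to be any function of $\boldsymbol\xi_0,\dots,\boldsymbol\xi_t$. Uniformly over these rules,

$$\mathbb P\Big(\max_{t\le T}\theta_t\le\theta,\ \ TL(\mathbf x_T)\le C(\theta)-\varepsilon\Big)\to0\qquad(N\to\infty).$$

With $C(\theta)+\varepsilon$ in place of $C(\theta)-\varepsilon$, the probability tends to 1 for some deterministic schedule.

The next bound involves no limit and no restriction on the size of the steps. Write $L^{\mathcal S}(\mathbf x)=L(\mathbf P^{\mathcal S}\mathbf x)$ and $\boldsymbol\Gamma_{\mathcal S}=\mathbf P^{\mathcal S}\mathbf A^{1/2}\boldsymbol\Sigma\mathbf A^{1/2}\mathbf P^{\mathcal S}$, so that $\operatorname{Tr}\boldsymbol\Gamma_{\mathcal S}=n_{\mathcal S}$.

**Theorem 7 (*Finite-Time Lower Bound*).** Suppose that $n_{\mathcal S}\ge8\|\boldsymbol\Gamma_{\mathcal S}\|$ for both blocks, where $\|\cdot\|$ is the operator norm. Let $\eta_t$ be any real function of $\boldsymbol\xi_0,\dots,\boldsymbol\xi_{t-1}$. For all $T$, $\varepsilon>0$ and $\theta\in(0,1)$,

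$$\mathbb P\Big(\max_{t\le T}\theta_t\le\theta,\ \ L(\mathbf x_T)\le\varepsilon\Big)\le\varepsilon\Big(\frac2{L^{\mathcal B}(\mathbf x_0)}+\frac{24\,\lambda_{k+1}^2\,r\,T}{n_{\mathcal D}}\Big).$$

Appendix A.6 contains both proofs.

**Interpretation.** Theorem 7 needs a noise effective rank of only 8, so it applies to small dominant subspaces. If the bulk eigenvalues are comparable, it matches the order in Corollary 4.

## 7 Numerical Example

Take $\boldsymbol\Sigma=\mathrm{Id}$, with all dominant eigenvalues equal to $m$ and all bulk eigenvalues equal to 1. Put $\rho=k/(d-k)$ and $v=r/(\rho m)$. For $v<1$, equation (3) gives

$$\gamma=\frac{2m(1-v)}{m-v},\qquad C_{\rm crit}=\frac1{2\gamma}\Big(\frac{d-k}{2-\gamma}+\frac{km}{2m-\gamma}\Big).$$

By (4), $0\le\sqrt{C(1)}-\sqrt{(d-k)/2}\le\sqrt{k/(2m)}$. For any fixed cap $\theta<1$, Corollary 4 therefore yields

$$\frac{C(\theta)}{C(1)}\sim\frac{\rho m}4\cdot\frac{1-\theta}\theta\qquad(m\to\infty).$$

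The slowdown is proportional to the spectral gap. For $d=500$, $k=50$ and $m=500$, these formulas give $\theta_{\rm stall}\approx0.982$ and $\theta_{\rm free}\approx0.965$. A cap of $0.5$ multiplies the asymptotic number of iterations by about 14, and a cap of $0.1$ by more than 120.

## 8 Conclusion

On a noisy quadratic, SGD cannot converge optimally without approaching alignment $\theta_{\rm free}$. Theorem 3 gives the cost of staying lower, and the critical step size is the main ingredient of the schedules that achieve it.

The analysis assumes additive noise and a gap of at least 2. The exact constant describes the random alignment when the dimension tends to infinity before the horizon, while Theorem 7 gives a bound at fixed dimension. We have not treated $\theta=\theta_{\rm stall}$ in Theorem 5.

## References

- K. Ball. Completely monotonic rational functions and Hall's marriage theorem. *J. Combin. Theory Ser. B* 61, 1994.
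- B. Bordelon, F. Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774, 2026.
- G. Casella, J. T. Hwang. Limit expressions for the risk of James–Stein estimators. *Canad. J. Statist.* 10, 1982.
- E. Collins-Woodfin et al. The high line: exact risk and learning rate curves of stochastic adaptive learning rate algorithms. arXiv:2405.19585, 2024.
- S. Deng, B. Liao, Z. Ouyang, T. Pang, M. Song, Y. Yang. Suspicious alignment of SGD: a fine-grained step size condition analysis. arXiv:2601.11789, 2026.
- V. Fabian. On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* 39, 1968.
- G. Gur-Ari, D. Roberts, E. Dyer. Gradient descent happens in a tiny subspace. arXiv:1812.04754, 2018.
- A. Isidori. *Nonlinear Control Systems*, 3rd ed. Springer, 1995.
- B. Li et al. Optimal learning rate schedules under functional scaling laws: power decay and warmup–stable–decay. arXiv:2602.06797, 2026.
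- M. Lu et al. Towards understanding momentum acceleration in river-valley loss landscape. arXiv:2609.30957, 2026.
- R. Pan, H. Ye, T. Zhang. Eigencurve: optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums. arXiv:2110.14109, 2021.
- L. Sagun et al. Empirical analysis of the Hessian of over-parametrized neural networks. arXiv:1706.04454, 2017.
- M. Song, K. Ahn, C. Yun. Does SGD really happen in tiny subspaces? arXiv:2405.16002, 2024.
- Z. Wang, M. W. Mahoney. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074, 2026.
- K. Wen et al. Understanding warmup-stable-decay learning rates: a river valley loss landscape perspective. arXiv:2410.05192, 2024.
- Y. Wu, M. Ren, R. Liao, R. Grosse. Understanding short-horizon bias in stochastic meta-optimization. arXiv:1803.02021, 2018.

## Appendix A. Proof of Theorems

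### A.1 Preliminaries and Notation

Write $[v]=\sum_i\chi_iv_i$, with $\chi_i=1$ on $\mathcal D$ and $\chi_i=-r$ on $\mathcal B$. The letters $c$ and $M$ denote positive constants that may change from line to line.

Suppose $w\ge0$ and $[w]=0$, and let $\varphi$ be bounded and strictly increasing on the spectrum. Then $[\varphi(\lambda)w]\ge(\varphi(\lambda_k)-\varphi(\lambda_{k+1}))\,\theta\sum_iw_i$. Hence

$$[\varphi(\lambda)w]\asymp\sum_iw_i.\tag{6}$$

**Lemma 8.** Let $d\le\infty$, $\theta=\bar\theta_0$ and $r<e_{\mathcal D}/e_{\mathcal B}$. The critical schedule satisfies $[w_t]=0$, $0<\eta_t\le1/\lambda_{k+1}$ and $\eta_t\asymp s_t/(1+s_t)$.

*Proof.* We have $[a]>0$. If $[w_t]=0$, then (2) and (6) give $\eta_t\asymp s_t/(1+s_t)$. Substituting (2) into (1) gives $[w_{t+1}]=0$. Finally, every term of $[\lambda(\lambda-\lambda_k)w_t]$ is nonnegative, so $\eta_t\le2/\lambda_k\le1/\lambda_{k+1}$. ∎

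**Relabeling for A.2–A.4.** Merge coordinates with equal eigenvalues by adding their $w_i$ and their $a_i$. Write $d$ again for the number of coordinates. List the doubled eigenvalues in *increasing* order as $\ell_1<\dots<\ell_d$, so that the bulk is $\{1,\dots,b\}$ for some $b<d$. Then

$$w_{t+1}=(1-\eta_t\ell/2)^2w_t+\eta_t^2a,\qquad L_t=\sum_i\frac{w_{i,t}}{\ell_i},\qquad K(u)=\sum_i\frac{a_i}{\ell_i}e^{-\ell_iu}.$$

Admissible steps are at most $2/\ell_b$, and $\ell_{b+1}\ge2\ell_b$. Define

$$F(z)=\Big[\frac a{\ell-z}\Big],\qquad h(u)=[ae^{-\ell u}].$$

Thus $F(z)=\int_0^\infty e^{zu}h(u)\,du$ for $z<\ell_1$, and $F(0)=(n_{\mathcal D}-rn_{\mathcal B})/2$. If $\theta\le\theta_{\rm stall}$, then $F(\gamma)=0$, and we put $\bar w=a/(\ell-\gamma)$.

For $j\ne b$, the residues of $F$ at $\ell_j$ and $\ell_{j+1}$ have the same sign, so $F$ has a zero between them. Call these zeros $\alpha_1<\dots<\alpha_{d-2}$.

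### A.2 Proof of Theorem 2

The first claims are Lemma 8. Let $\Psi_z(w)=-[w/(\ell-z)]$. Since $[w_t]=0$,

$$\Big[\frac{\ell w_t}{\ell-z}\Big]=-z\Psi_z(w_t),\qquad\Big[\frac{\ell^2w_t}{\ell-z}\Big]=[\ell w_t]-z^2\Psi_z(w_t).$$

The recursion therefore gives

$$\Psi_z(w_{t+1})=(1-\eta_tz/2)^2\,\Psi_z(w_t)-\eta_t^2\big(\tfrac14[\ell w_t]+F(z)\big).\tag{7}$$

By (6), $\Psi_z(w_t)\asymp[\ell w_t]\asymp s_t\asymp L_t$ for each fixed $z<\ell_1$.

**Part (c).** Here $F(0)<0$. By (7), the increment of $\Psi_0(w_t)$ is bounded above, and it is negative when $s_t$ is large. So $\Psi_0(w_t)$ is bounded above.

The increment is positive when $s_t$ is below some constant. When $s_t$ is above that constant, Lemma 8 gives $\eta_t\ge c$, and hence $w_{t+1}\ge c^2a$. So $\Psi_0(w_t)$ is also bounded away from zero.

**Parts (a) and (b).** Now $F(0)\ge0$, so $\Psi_0(w_t)$ decreases. Then $s_t$ is bounded, $\eta_t\asymp s_t$, and (7) gives $\sum_ts_t^3<\infty$. In particular $s_t\to0$ and $\eta_t\to0$. Also $\sum_t\eta_t=\infty$, since otherwise the recursion would keep $w_t$ away from zero.

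For each $j$, the ratio $\varrho_t=\Psi_{\alpha_j}(w_t)/\Psi_\gamma(w_t)$ is bounded. By (7),

$$\varrho_{t+1}=\big(1-(\alpha_j-\gamma)\eta_t\big)\varrho_t+O(\eta_t^2).$$

Since $\alpha_j>\gamma$, it follows that $\varrho_t\to0$.

The $d$ functionals $[\,\cdot\,],\Psi_\gamma,\Psi_{\alpha_1},\dots,\Psi_{\alpha_{d-2}}$ are linearly independent. Otherwise a nonzero rational function with numerator of degree at most $d-1$ would vanish at all $d$ points $\ell_i$. All of these functionals except $\Psi_\gamma$ annihilate $\bar w$, because

$$[\bar w]=F(\gamma)=0,\qquad \Psi_{\alpha_j}(\bar w)=-\frac{F(\alpha_j)-F(\gamma)}{\alpha_j-\gamma}=0.$$

Hence $w_t=y_t(\bar w+o(1))$, where $y_t=\Psi_\gamma(w_t)/\Psi_\gamma(\bar w)$. As $[\ell\bar w]=[a]$, formula (2) gives $\eta_t\sim y_t$.

If $\gamma>0$, then (7) reads $y_{t+1}=y_t-(\gamma+o(1))y_t^2$. So $y_t\sim1/(\gamma t)$ and

$$t\,w_t\to\bar w/\gamma,\tag{8}$$

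which proves (a).

If $\gamma=0$, then (7) reads $y_{t+1}=y_t-(c+o(1))y_t^3$ with $c=[a]/(4\Psi_0(\bar w))$. So $y_t\sim(2ct)^{-1/2}$, which proves (b). ∎

### A.3 The Kernel and the Dual Certificate

Let $\theta<\theta_{\rm free}$. Then $\gamma<\ell_1<2\gamma<\ell_{b+1}$.

**Lemma 9.** The time $u_*$ is finite, $K_\theta$ is continuous, and $e^{2\gamma u}K_\theta(u)$ is nonincreasing. Moreover, $C(\theta)>C(1)$, and $C$ is continuous on $(0,1]$.

*Proof.* We have

$$e^{2\gamma u}\big(I(u)-K(u)\big)=\sum_i\frac{a_i}{\ell_i}\,\frac{2\gamma-\ell_i}{\ell_i-\gamma}\,e^{(2\gamma-\ell_i)u}.\tag{9}$$

Each term is nondecreasing in $u$, and the first increases strictly to infinity. So $u_*$ is finite and continuous in $\gamma$. If $u_*>0$, then $I(u_*)=K(u_*)$, which makes $K_\theta$ continuous.

For each $i$,

$$\frac{2\gamma-\ell_i}{\ell_i-\gamma}-\frac{2\gamma-\ell_i}{\gamma}=\frac{(2\gamma-\ell_i)^2}{\gamma(\ell_i-\gamma)}\ge0.$$

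Thus $K'+2\gamma K\le\gamma(I-K)<0$ on $[0,u_*)$, which proves the monotonicity.

Next, $\sqrt{C(\theta)}=\int_0^{u_*}\sqrt K+\sqrt{I(u_*)}/\gamma$. Cauchy–Schwarz gives $\int_{u_*}^\infty\sqrt K\le\sqrt{I(u_*)}/\gamma$. The inequality is strict because $K$ is not a single exponential. Hence $C(\theta)>C(1)$.

At $\gamma=\ell_1/2$, the sum (9) is negative for every $u$. So as $\theta\uparrow\theta_{\rm free}$ we get $u_*\to\infty$, $I(u_*)=K(u_*)\to0$ and $C(\theta)\to C(1)$. ∎

**Lemma 10 (*Certificate*).** There are a positive measure $\mu$ on $[0,\infty)$ and $\delta>0$ such that

$$\int e^{(\ell_1+\delta)u}\mu(du)<\infty,\qquad\int e^{\ell_1u}\mu(du)=\frac1{r\ell_1},$$

and

$$K_\theta(v)=K(v)+\int_{[0,v)}h(v-u)\,\mu(du)\qquad\text{for all }v>0.\tag{10}$$

*Proof.* **Step 1: transforms.** Put

$$p_i=-\frac{\chi_ia_i}{\ell_i-\gamma},\qquad q_i=\frac{a_i}{\ell_i}\,\frac{2\gamma-\ell_i}{\ell_i-\gamma}\,e^{-\ell_iu_*},$$

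$$P(z)=\sum_i\frac{p_i}{\ell_i-z},\qquad Q(z)=\sum_i\frac{q_i}{\ell_i-z}.$$

Then $\sum_ip_i=-F(\gamma)=0$ and $\sum_iq_i=I(u_*)-K(u_*)\ge0$. Subtracting $F(\gamma)=0$ from $F(z)$ gives $F(z)=(\gamma-z)P(z)$. Also,

$$\frac\gamma{\ell_i-\gamma}-\frac{2\gamma-z}{\ell_i-z}=\frac{(\gamma-z)(2\gamma-\ell_i)}{(\ell_i-\gamma)(\ell_i-z)}.$$

For $z<\ell_1$, this identity yields

$$\int_0^\infty e^{zv}(K_\theta-K)(u_*+v)\,dv=\frac{\gamma-z}{2\gamma-z}\,Q(z)=F(z)R(z),$$

where

$$R(z):=\frac{Q(z)}{(2\gamma-z)P(z)}.$$

We show that $R$ is the moment generating function of a positive measure.

**Step 2: locating the zeros.** Let $\Delta(z)=\prod_i(\ell_i-z)$. The nonzero polynomial $\Delta P$ has degree at most $d-2$. Its roots are therefore exactly $\alpha_1,\dots,\alpha_{d-2}$.

Let $j_0$ be the number of indices with $\ell_i<2\gamma$, so that $1\le j_0\le b$. We have $q_i>0$ for $i\le j_0$, $q_{j_0+1}\le0$, and $q_i<0$ for $i>j_0+1$. Also $q_d<0$. Sign changes between consecutive poles give roots of $\Delta Q$ at

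$$\beta_j\in(\ell_j,\ell_{j+1})\quad(j<j_0),\qquad\beta_j\in[\ell_{j+1},\ell_{j+2})\quad(j_0\le j\le d-2).$$

The left endpoint occurs when $q_{j+1}=0$.

If $\sum_iq_i>0$, then $Q$ changes from positive to negative on $(\ell_d,\infty)$, which gives a further root $\beta_{d-1}>\ell_d$. If $\sum_iq_i=0$, then $\Delta Q$ has degree at most $d-2$, and we set $\beta_{d-1}=\infty$. In both cases we have found all the roots.

**Step 3: pairing poles with zeros.** These locations give $2\gamma\le\beta_{j_0}$, and $\alpha_j<\ell_{j+2}\le\beta_{j+1}$ for $j_0\le j\le d-2$. It remains to show that $\alpha_j\le\beta_j$ for $j<j_0$. For such $j$, both points lie in $(\ell_j,\ell_{j+1})$.

Let $\tilde p_i=p_i(\ell_{b+1}-\ell_i)$, which is nonnegative for every $i$. Then

$$\sum_i\frac{\tilde p_i}{\ell_i-\alpha_j}=(\ell_{b+1}-\alpha_j)P(\alpha_j)-\sum_ip_i=0.$$

For $i\le j_0$, the ratio

$$\frac{q_i}{\tilde p_i}=\frac{e^{-\ell_iu_*}}{r\ell_i}\cdot\frac{2\gamma-\ell_i}{\ell_{b+1}-\ell_i}$$

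is positive. It decreases in $i$, because $2\gamma<\ell_{b+1}$. With $\omega=q_j/\tilde p_j$, the difference $q_i-\omega\tilde p_i$ is thus nonnegative for $i\le j$ and nonpositive for all $i>j$. Consequently,

$$Q(\alpha_j)=\sum_i\frac{q_i-\omega\tilde p_i}{\ell_i-\alpha_j}\le0.$$

On $(\ell_j,\ell_{j+1})$, the function $Q$ vanishes only at $\beta_j$ and tends to $+\infty$ at the right end. Hence $\alpha_j\le\beta_j$.

**Step 4: the measure.** By Step 3, $R$ is a constant times a product of factors

$$\frac{1-z/\beta}{1-z/\alpha}=\frac\alpha\beta+\Big(1-\frac\alpha\beta\Big)\frac\alpha{\alpha-z},\qquad\ell_1<\alpha\le\beta\le\infty.$$

Each factor is the moment generating function of a mixture of a point mass at 0 and an exponential law of rate $\alpha$. The constant is positive, since

$$R(\ell_1)=\frac{q_1}{(2\gamma-\ell_1)p_1}=\frac{e^{-\ell_1u_*}}{r\ell_1}.$$

Convolve these laws, multiply by the constant, and translate by $u_*$. The resulting measure $\mu$ has both moment properties. Step 1 and uniqueness of Laplace transforms give (10) almost everywhere. Both sides are left-continuous, so it holds for all $v>0$. ∎

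### A.4 Proofs of Theorem 3 and Corollary 4

The stated properties of $C$ follow from Lemma 9. We prove the limit.

**Lower bound.** Use the measure of Lemma 10 if $\theta<\theta_{\rm free}$. Otherwise take $\mu=0$, in which case the cap is never used. It suffices to consider admissible schedules along a sequence $T\to\infty$ for which $TL_T$ is bounded.

*Step 1: the final steps are small.* Put $u_t=\sum_{j=t}^{T-1}\eta_j$ and fix $U>0$. We have $a_1\eta_t^2\le w_{1,t+1}$. If $\eta_t\le1/\ell_1$, we also have $w_{1,t}\le e^{2\ell_1\eta_t}w_{1,t+1}$.

For large $T$, backward induction now gives $\eta_t=O(T^{-1/2})$ and $w_{1,t}\le e^{2\ell_1u_t}w_{1,T}$ whenever $u_{t+1}<U$. Since $w_{1,0}>0$ is fixed, there is a last index $\sigma$ with $u_\sigma\ge U$. It satisfies $u_\sigma\to U$ and $\sum_{j\ge\sigma}\eta_j^2\to0$.

Unrolling the recursion gives, coordinatewise and uniformly for $\sigma\le t\le T$,

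$$w_t=(1+o(1))\Big(e^{-\ell(u_\sigma-u_t)}w_\sigma+a\sum_{j=\sigma}^{t-1}\eta_j^2e^{-\ell(u_j-u_t)}\Big).\tag{11}$$

Taking $t=T$ shows that $w_\sigma$ and $\sum_{j\ge\sigma}\eta_j^2$ are $O(1/T)$. It also gives $\limsup_T Tw_{1,\sigma}\le Me^{\ell_1U}$, with $M$ independent of $U$.

*Step 2: integrating the cap.* For $u\in[0,u_\sigma)$, apply $[w_t]\le0$ at the first $t$ with $u_t\le u$. By (11), uniformly in $u$,

$$[e^{-\ell(u_\sigma-u)}w_\sigma]+\sum_{j\ge\sigma:\,u_j>u}\eta_j^2h(u_j-u)\le o(1/T).$$

Integrate against $\mu$, and add the result to the expression for $L_T$ given by (11). Using (10), we obtain

$$L_T\ge\sum_{j\ge\sigma}\eta_j^2K_\theta(u_j)+\sum_i\phi_iw_{i,\sigma}-o(1/T),$$

where

$$\phi_i=e^{-\ell_iu_\sigma}\Big(\frac1{\ell_i}+\chi_i\int_{[0,u_\sigma)}e^{\ell_iu}\mu(du)\Big).$$

*Step 3: the boundary term.* Clearly $\phi_i\ge0$ on $\mathcal D$. The moment identity in Lemma 10 gives $\phi_1\ge0$. Decrease $\delta$ so that $\ell_1+\delta\le\ell_2$. For $2\le i\le b$, the moment bound then gives $\phi_i\ge-Me^{-(\ell_1+\delta)U}$.

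For these $i$, admissible steps satisfy $0\le1-\eta_t\ell_i/2\le1-\eta_t\ell_1/2$. By induction, $w_{i,t}\le Mw_{1,t}$ for all $t$. Therefore

$$\liminf_T\,T\sum_i\phi_iw_{i,\sigma}\ge-Me^{-\delta U},$$

with $M$ independent of $U$.

*Step 4: conclusion.* By Cauchy–Schwarz and convergence of Riemann sums,

$$T\sum_{j\ge\sigma}\eta_j^2K_\theta(u_j)\ge\Big(\sum_{j\ge\sigma}\eta_j\sqrt{K_\theta(u_j)}\Big)^2\to\Big(\int_0^U\sqrt{K_\theta}\Big)^2.$$

Letting $U\to\infty$ proves $\liminf_T TV_T(\theta)\ge C(\theta)$.

**Upper bound.** Fix $0<\theta'<\min(\theta,\theta_{\rm free})$. In this part the bracket, $\gamma$, $\bar w$, $h$, $I$ and $u_*$ refer to $\theta'$. Put

$$J=\sqrt{C(\theta')},\qquad f=\frac J{\sqrt{K_{\theta'}}},\qquad W(u)=a\int_0^\infty e^{-\ell v}f(u+v)\,dv.$$

*Stage 1: reaching $\theta'$.* As a constant step tends to zero, the recursion follows the curve $e^{-\ell\tau}w_0$ uniformly for bounded $\tau$. The alignment of this curve decreases to 0. Since $\bar\theta_0<\theta$, finitely many admissible steps bring the alignment below $\theta'$.

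Continuing with a small constant step $\eta$ would make $w_t$ converge to $\eta a/(\ell(1-\eta\ell/4))$, whose alignment exceeds $\theta_{\rm stall}$. Shorten the first step that reaches $\theta'$ so that it lands exactly on $\theta'$. This stage does not depend on $T$.

*Stage 2: holding.* Take critical steps until $T_1=\lfloor T/(\gamma f(u_*))\rfloor$. By (8),

$$Tw_{T_1}\to f(u_*)\bar w=W(u_*).$$

The formula for $J$ gives $(T-T_1)/T\to J^{-1}\int_0^{u_*}\sqrt K$. If $u_*=0$, then $T_1=T$ and the schedule is complete.

*Stage 3: cooling.* Otherwise choose $u_*=u_{T_1}>\dots>u_T=0$ so as to split $\int_0^{u_*}\sqrt K$ into equal parts. Use $\eta_t=u_t-u_{t+1}$, so that $T\eta_t=f(u_t)+o(1)$ uniformly. These steps are small and have bounded sum, so (11) holds with $\sigma=T_1$. It gives $Tw_t=W(u_t)+o(1)$ uniformly.

The ratio of the dominant part of $h$ to its bulk part is decreasing, and $\int_0^\infty h(v)e^{\gamma v}dv=0$. So $h$ changes sign once, from positive to negative. By Lemma 9, $f(u+v)e^{-\gamma v}$ is nondecreasing in $v$. Hence

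$$[W(u)]=\int_0^\infty h(v)e^{\gamma v}\cdot f(u+v)e^{-\gamma v}\,dv\le0.$$

Thus $\bar\theta_t\le\theta'+o(1)$ during the cooldown, and the schedule is $\theta$-admissible for large $T$.

In either case,

$$TL_T\to\sum_i\frac{W_i(0)}{\ell_i}=\int_0^\infty Kf=J\Big(\int_0^{u_*}\sqrt K+\frac{\sqrt{I(u_*)}}\gamma\Big)=C(\theta').$$

Let $\theta'\uparrow\min(\theta,\theta_{\rm free})$ and use the continuity of $C$. ∎

**Proof of Corollary 4.** Let $S=\sum_i\bar w_i=\theta^{-1}\sum_{i\in\mathcal D}\bar w_i$. On $\mathcal D$ we have $\ell_i/2\le\ell_i-\gamma\le\ell_i$, so

$$\frac{n_{\mathcal D}}{2\theta}\le S\le\frac{n_{\mathcal D}}\theta.$$

Next, $K(0)=n_{\mathcal D}/(2\theta_{\rm stall})\le S/2$, and $I(0)=S-K(0)\in[S/2,S]$. Hence $u_*=0$ and $C(\theta)=I(0)/\gamma^2=C_{\rm crit}(\theta)$. The bounds follow from $\ell_1/2<\gamma<\ell_1$, since $\ell_1/2$ is the smallest eigenvalue. ∎

### A.5 Proof of Theorem 5

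We return to the original labels and put $\tau_t=\sum_{j<t}\eta_j$.

**Part (a).** Fix $r'$ with $r<r'<n_{\mathcal D}/n_{\mathcal B}$, and let $[\,\cdot\,]'$ be the corresponding bracket. Set $\Phi_t=-[w_t/(2\lambda)]'$. Under the cap, the dominant part of $L_t$ is at most $r$ times its bulk part, so $\Phi_t\asymp L_t$. By (1),

$$\Phi_{t+1}-\Phi_t=\eta_t\big[(1-\eta_t\lambda/2)w_t\big]'-\tfrac12\eta_t^2(n_{\mathcal D}-r'n_{\mathcal B}).$$

The bracket is at most $(1-\eta_t\lambda_{k+1}/2)[w_t]'$, which is at most $-cs_t$. Every admissible schedule therefore satisfies

$$\Phi_{t+1}\le\Phi_t-c(\eta_ts_t+\eta_t^2).\tag{12}$$

In particular, $L_t$ and $\sum_t\eta_t^2$ are bounded. On the bulk, this gives $w_{i,t}\le w_{i,0}+a_i\sum_j\eta_j^2\le Mw_{i,0}$.

Splitting the spectrum at $z\le\lambda_{k+1}$ yields $L_t\le Mz^\nu+s_t/(2z)$. Taking $z^\nu$ to be a small multiple of $L_t$ gives

$$s_t\ge c\,\Phi_t^{1+1/\nu}.\tag{13}$$

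By (12), (13) and convexity, $\Phi_{t+1}^{-1/\nu}\ge\Phi_t^{-1/\nu}+c\eta_t$. Hence $\Phi_t\le M\tau_t^{-\nu}$.

Suppose $\tau_T\ge4/\lambda_{k+1}$, and let $\sigma$ be the first index with $\tau_\sigma\ge\tau_T/2$. Then $\tau_T-\tau_\sigma\ge\tau_T/4$. Cauchy–Schwarz and (12) give

$$(\tau_T/4)^2\le T\sum_{t\ge\sigma}\eta_t^2\le MT\Phi_\sigma\le MT\tau_T^{-\nu}.$$

So in all cases $\tau_T\le\bar\tau:=MT^{1/(\nu+2)}$. If $\lambda_i\le1/(2\bar\tau)$, then $\prod_t(1-\eta_t\lambda_i)\ge1-\lambda_i\tau_T\ge\frac12$. Therefore

$$L_T\ge\frac18\sum_{i:\lambda_i\le1/(2\bar\tau)}\lambda_ic_{i,0}^2\ge cT^{-\nu/(\nu+2)}.$$

For the upper bound, Lemma 8 shows that the critical schedule is admissible. It has $\eta_t\asymp s_t$, because $s_t\le2\lambda_1L_t$ is bounded. Then (12) and (13) give $\Phi_{t+1}\le\Phi_t-c\Phi_t^{2+2/\nu}$. By convexity, $\Phi_T^{-(\nu+2)/\nu}\ge cT$, as required.

**Part (b).** We may assume $\theta<1$. Take $\bar\eta\le1/(2\lambda_1)$ and let $\Pi(j,t)=\prod_{l=j}^{t-1}(1-\eta_l\lambda)^2$. Then

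$$[w_t]=[\Pi(0,t)w_0]+\sum_{j<t}\eta_j^2h_j,\qquad h_j:=[\Pi(j+1,t)a].$$

For $v\ge0$ and $0\le\eta\le\bar\eta$, we have $[(1-\eta\lambda)^2v]\le(1-\eta\lambda_k)^2[v]$. Since $[w_0]<0$, this gives

$$[\Pi(0,t)w_0]\le e^{-4\lambda_k\tau_t}[w_0]<0.$$

It also shows that $h_j\le0$ implies $h_{j-1}\le0$. As the schedule is nonincreasing, there is therefore $\hat\eta\ge0$ with $\sum_j\eta_j^2h_j\le\hat\eta\sum_j\eta_jh_j$.

The telescoping identity $\sum_{j<t}\eta_j\lambda(2-\eta_j\lambda)\Pi(j+1,t)=1-\Pi(0,t)$ yields

$$\sum_{j<t}\eta_jh_j\le\frac{n_{\mathcal D}}{2-\bar\eta\lambda_1}-\frac r2\sum_{i\in\mathcal B}\lambda_i\kappa_i^2\big(1-e^{-2\lambda_i\tau_t}\big).$$

Since $rn_{\mathcal B}>n_{\mathcal D}$, there is $U$ such that this is negative for $\tau_t\ge U$ and all small $\bar\eta$. For $\tau_t<U$,

$$[w_t]\le e^{-4\lambda_kU}[w_0]+\bar\eta Ue_{\mathcal D},$$

which is also negative for small $\bar\eta$. This proves admissibility.

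Finally, a constant step $\eta\le\bar\eta$ gives

$$L_T\le\frac12\sum_i\lambda_ic_{i,0}^2e^{-2\lambda_i\eta T}+\frac\eta2\sum_i\kappa_i^2=O\big((\eta T)^{-\nu}+\eta\big).$$

For large $T$, take $\eta=T^{-\nu/(\nu+1)}$. ∎

### A.6 Proofs for State-Dependent Step Sizes

**Proof of Proposition 6.** Let $\mathbf c_{i,t},\boldsymbol\zeta_{i,t}\in\mathbb R^N$ be the state and the noise in the copies of direction $i$. Put $X_{i,t}=\lambda_i^2\|\mathbf c_{i,t}\|^2$. Expanding the square and using $2|xy|\le x^2+y^2$ gives, for every value of $\eta_t$,

$$X_{i,t+1}=(1+\delta_{i,t})\big((1-\eta_t\lambda_i)^2X_{i,t}+\eta_t^2a_i\big),$$

$$|\delta_{i,t}|\le\Big|\frac{\|\boldsymbol\zeta_{i,t}\|^2}{\kappa_i^2}-1\Big|+\frac{|\langle\mathbf c_{i,t},\boldsymbol\zeta_{i,t}\rangle|}{|\kappa_i|\,\|\mathbf c_{i,t}\|},$$

where $0/0=0$. The noise $\boldsymbol\zeta_{i,t}$ is independent of $\mathbf c_{i,t}$, so this bound has second moment $O(1/N)$ for every rule.

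For fixed $T$, induction shows that all ratios $X_{i,t}/w_{i,t}$ tend to 1 in probability, uniformly over rules. Here $w_t$ solves (1) with the realized steps.

By Theorem 3, we can choose $\bar\theta_0<\theta^-<\theta<\theta^+$ such that $|TV_T(\theta^\pm)-C(\theta)|<\varepsilon/2$ for all large $T$. Outside an event of vanishing probability, a run with $\max_t\theta_t\le\theta$ uses a $\theta^+$-admissible schedule. Its loss then satisfies $TL(\mathbf x_T)>C(\theta)-\varepsilon$. For the second claim, use a minimizer of $V_T(\theta^-)$. ∎

The next lemma is an anisotropic version of inverse-moment bounds familiar from James–Stein estimation (see Casella and Hwang, 1982).

**Lemma 11.** If $\mathbf z\sim\mathcal N(\mathbf y,\mathbf S)$ and $\operatorname{Tr}\mathbf S>4\|\mathbf S\|$, then

$$\mathbb E\|\mathbf z\|^{-2}\le\big(\|\mathbf y\|^2+\operatorname{Tr}\mathbf S-4\|\mathbf S\|\big)^{-1}.$$

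*Proof.* Let $\varphi(u)=\mathbb Ee^{-u\|\mathbf z\|^2}$ and $g(u)=1+2u\|\mathbf S\|$. In an eigenbasis of $\mathbf S$, with eigenvalues $S_i$,

$$-\frac{\varphi'}\varphi=\sum_i\Big(\frac{S_i}{1+2uS_i}+\frac{y_i^2}{(1+2uS_i)^2}\Big)\ge\frac{\operatorname{Tr}\mathbf S}g+\frac{\|\mathbf y\|^2}{g^2}.$$

Since $g\ge1$, it follows that

$$-(g^2\varphi)'\ge\big(\|\mathbf y\|^2+\operatorname{Tr}\mathbf S-4\|\mathbf S\|\big)\varphi.$$

Integrate over $[0,\infty)$. The left side contributes at most 1, and $\int_0^\infty\varphi=\mathbb E\|\mathbf z\|^{-2}$. ∎

**Proof of Theorem 7.** Put

$$\mathbf H=\mathbf A(\mathbf P^{\mathcal B}+\mathbf P^{\mathcal D}/r),\qquad Y_t=\tfrac12\mathbf x_t^\top\mathbf H\mathbf x_t,\qquad\mathbf S=\tfrac12\mathbf H^{1/2}\boldsymbol\Sigma\mathbf H^{1/2}.$$

The diagonal blocks of $\mathbf S$ are $\boldsymbol\Gamma_{\mathcal B}/2$ and $\boldsymbol\Gamma_{\mathcal D}/(2r)$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Therefore

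$$Z:=\operatorname{Tr}\mathbf S-4\|\mathbf S\|\ge\tfrac12\operatorname{Tr}\mathbf S\ge\frac{n_{\mathcal D}}{4r}.$$

Let $p=\mathbf x_t^\top\mathbf H\mathbf A\mathbf x_t$ and $q=\frac12\mathbf x_t^\top\mathbf H\mathbf A^2\mathbf x_t$. Cauchy–Schwarz gives $p^2\le4qY_t$. Apply Lemma 11 conditionally on the past, the case $\eta_t=0$ being immediate. Minimizing the resulting denominator over $\eta_t$ gives

$$\mathbb E\Big[\frac1{Y_{t+1}}\,\Big|\,\boldsymbol\xi_{<t}\Big]\le\frac1{Y_t-\eta_tp+\eta_t^2(q+Z)}\le\frac1{Y_t}+\frac{p^2}{Y_t\big(4Y_t(q+Z)-p^2\big)}\le\frac1{Y_t}+\frac{p^2}{4ZY_t^2}.$$

If $\theta_t\le\theta$, then $p\le2\|\mathbf P^{\mathcal B}\mathbf A\mathbf x_t\|^2\le4\lambda_{k+1}Y_t$. The last term is then at most $16\lambda_{k+1}^2r/n_{\mathcal D}$.

Let $E_t=\{\max_{j\le t}\theta_j\le\theta\}$. These events decrease in $t$, so induction gives

$$\mathbb E\Big[\frac{\mathbf 1_{E_T}}{Y_T}\Big]\le\frac1{L^{\mathcal B}(\mathbf x_0)}+\frac{16\lambda_{k+1}^2rT}{n_{\mathcal D}}.$$

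On $E_T$ we have $L^{\mathcal D}(\mathbf x_T)\le(r/m)L^{\mathcal B}(\mathbf x_T)$, and hence $Y_T\le\frac32L(\mathbf x_T)$. Markov's inequality completes the proof. ∎
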